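\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{A note on Douglas-Rachford, under-relaxation, and phase retrieval in logarithmic time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relaxed-reflect-reflect algorithm (RRR) is Douglas-Rachford with a step size $\beta$. It is usually started at random, whereas its published guarantees for phase retrieval are local. We analyze RRR from a white noise start, for $m$ real Gaussian measurements with polylogarithmic oversampling. For every fixed $\beta\in(0,1)$, it finds the direction of the signal up to a vanishing error in $O(\log m)$ iterations, after which the customary refinement by alternating projections is exact. This range is sharp: for $\beta\in[1,2)$, which includes Douglas-Rachford itself, the iterates stay nearly orthogonal to the signal for a time that can be polynomial in $m$. For an inverse polylogarithmic step we also prove that RRR converges without refinement, and that its squared relative errors sum to $O(\log m)$. The proofs reduce the search phase to an oscillator whose damping can change sign exactly when $\beta<1$.
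\end{abstract}

\section{Introduction}

Real phase retrieval asks for a signal $x_0\in\RR^n$, given a matrix $A\in\RR^{m\times n}$ and the entrywise magnitudes
\begin{equation}
b=|Ax_0|.
\end{equation}
Equivalently, one looks for a point common to the column space $\col(A)$ and the set $\B=\{y:|y|=b\}$. Many of the methods favored by practitioners are relatives of the Douglas-Rachford iteration for these two sets. We study RRR~\cite{Elser}, which inserts a step size $\beta$ into that iteration. It is typically started at random and run with $\beta$ below one. The experiments with random measurements in~\cite{ELB}, for example, use white noise and $\beta=1/2$.

Levin and Bendory~\cite{LB} interpreted real RRR as a gradient method. They deduced that, for all $\beta\in(0,2)$, it converges linearly from any point closer than $\min_i|y_0[i]|$ to a fixed point $y_0$~\cite[Proposition~7]{LB}. Every sign is already correct inside this ball. For Gaussian $A$ and $y_0=Ax_0$, its radius is of order $m^{-3/2}\|b\|$. They left open how RRR behaves far from a solution.

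This note treats that regime. We start from noise that carries no information on $x_0$, and assume that $n$ and $m/n$ exceed a fixed power of $\log m$. Section~\ref{sec:osc} explains the mechanism, and Section~\ref{sec:analysis} states three results. With any fixed $\beta<1$, RRR locates the signal in $O(\log m)$ iterations (Theorem~\ref{thm:main}). With $\beta\ge1$ it does not (Theorem~\ref{thm:sharp}), so the global problem has a threshold that the local theory cannot see. With an inverse polylogarithmic step, RRR alone reaches any fixed accuracy in $O(\log m)$ iterations and ends at the exact solution (Theorem~\ref{thm:conv}).

\section{The random phase retrieval problem}

Throughout, $x_0\neq0$ is fixed, $A$ has independent $N(0,1)$ entries, and $z=Ax_0$. The projectors onto the two sets are
\[
P_A=AA^\dagger,\qquad P_\B(y)=b\odot\sign(y).
\]
Since $x_0$ and $-x_0$ give the same data, we compare vectors through the angle $\angle(y,y')\in[0,\pi/2]$ between the lines they span. The Gerchberg-Saxton (GS) iteration $y\mapsto P_AP_\B(y)$ is the usual way to polish an approximate solution. For its local convergence with Gaussian measurements, see~\cite{Wald}.

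Random starts are understood for some other algorithms. Gradient descent on the intensity loss needs logarithmically many steps with polylogarithmic oversampling~\cite{CCFM}. Bayes-optimal approximate message passing reaches any fixed accuracy in logarithmically many steps with constant oversampling~\cite{CSX}. Both analyses use the smoothness of the update, while the RRR update is discontinuous.

\section{Douglas-Rachford and its relaxation}

RRR is the iteration
\begin{equation}\label{eq:RRR}
y^{k+1}=y^k+\beta\big(2P_AP_\B(y^k)-P_Ay^k-P_\B(y^k)\big),
\end{equation}
and $\beta=1$ gives Douglas-Rachford. We always start from
\begin{equation}\label{eq:start}
y^0=\beta\tau|x_0|\,g,\qquad g\sim N(0,I_m)\text{ independent of }A,
\end{equation}
where $|x_0|$ is the Euclidean norm. The amplitude $\tau$ may vary over an interval, so a rough estimate of $|x_0|$ suffices.

The published convergence results that we know for \eqref{eq:RRR} and its relatives in phase retrieval are local. Besides~\cite{LB}, Chen and Fannjiang~\cite{CF} treat Douglas-Rachford with coded diffraction patterns, and Li and Zhou~\cite{LZ} treat RAAR. Fannjiang and Zhang~\cite{FZ} characterize the attracting fixed points of a proximal variant. Krishan Lal~\cite{Lal} studies the limit $\beta\to0$ under local assumptions, including sliding motion along discontinuities. He also proposes a heuristic model for the observed deterioration of RRR as $\beta$ approaches one.

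\section{RRR as a damped oscillator}\label{sec:osc}

By homogeneity we may assume $|x_0|=1$. Define
\[
s^k=P_\B(y^k),\quad D^k=\sum_{j<k}s^j,\quad u^k=\frac{P_Ay^k}{\beta},\quad c^k=2P_AD^k-\beta\sum_{j<k}u^j .
\]
Summing \eqref{eq:RRR} gives $y^k/\beta=\tau g+c^k-D^k$. Each entry therefore obeys
\begin{equation}\label{eq:entry}
D^0=0,\qquad s^k=b\,\sign(\tau g+c^k-D^k),\qquad D^{k+1}=D^k+s^k,
\end{equation}
and different entries interact only through the inputs $c^k\in\col(A)$. Projecting onto $\col(A)$ gives
\begin{equation}\label{eq:uc}
u^k=u^0+P_AD^k-\beta\sum_{j<k}u^j,\qquad c^k=2(u^k-u^0)+\beta\sum_{j<k}u^j.
\end{equation}
Consequently, for every number $\theta$,
\begin{equation}\label{eq:exact}
u^{k+1}=(2-\beta)\theta\,u^k-\beta(1-\theta)\sum_{j\le k}u^j+(1-2\theta)u^0+\big(P_AD^{k+1}-\theta c^k\big).
\end{equation}

The rest of this section is informal. With small inputs, the $i$th entry of $y^k$ drifts to zero in about $\tau|g[i]|/b[i]$ steps and then oscillates around it. From then on $D^{k+1}[i]$ is a rounded copy of $\tau g[i]+c^k[i]$, as in a one-bit feedback quantizer~\cite{Gray}. The noise acts as a dither~\cite{GS}, which makes the rounding linear on average. Hence $P_AD^{k+1}\approx\theta c^k$, where $\theta$ is the share of the energy of $c^k$ that lies on the oscillating entries. Entries with large $b[i]$ arrive first, so this share depends on the direction of $c^k$. It is about $F(k/\tau)$ along $z$ and $F_\perp(k/\tau)$ orthogonally to $z$, where
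\begin{equation}
F(t)=\frac2\pi\Big(\arctan t+\frac{t}{1+t^2}\Big),\qquad F_\perp(t)=\frac2\pi\arctan t .
\end{equation}

With this $\theta$, equation \eqref{eq:exact} describes an oscillator with friction $1-(2-\beta)\theta$. If $\beta\ge1$, the friction stays positive. If $\beta<1$, it turns negative, and does so first along $z$ because $F>F_\perp$. A fluctuation of size about $m^{-1/2}$ then grows geometrically while all other directions are still damped. In effect, RRR runs a spectral method of the kind introduced in~\cite{NJS}. A similar observation is made for message passing in~\cite{CSX}.

The difficulty is to justify the linearization along $z$ to a precision finer than $m^{-1/2}$, despite the discontinuity. We reveal $\col(A)$ one direction at a time, following the conditioning technique of Bolthausen~\cite{Bol} and Bayati and Montanari~\cite{BM} in the constructive form of Lu~\cite{Lu}. That form, and the use of anti-concentration to leave the uninformative state, also appear in~\cite{CSX}. The memory terms created by conditioning are then removed by a Gaussian change of measure, which requires no derivative of the sign function.

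\section{Analysis}\label{sec:analysis}

In the following statements $K$ is a sufficiently large absolute constant, and $C_\beta$ is a sufficiently large constant depending only on $\beta$. The iterates are those of \eqref{eq:RRR}--\eqref{eq:start}, and probabilities refer to $A$ and $g$. The proofs are collected in Section~\ref{sec:proofs}.

\paragraph{Fixed steps below one.} The main result uses a stopping rule that can be evaluated from the data.

\begin{thm}\label{thm:main}
Fix $\beta\in(0,1)$. Suppose that $\tau\ge C_\beta\log m$ and $\min(n,m/n)\ge\tau^K$. Let $k$ be the first index with $\|P_Ay^k\|>\beta(n/m)^{1/4}\|b\|$. With probability at least $1-1/\tau$:
\begin{enumerate}
\item $k\le C_\beta\tau$;
\item $\sin\angle(P_Ay^k,Ax_0)\le(n/m)^{1/5}$;
\item GS started at $P_Ay^k$ reaches $\pm Ax_0$ exactly in $O(\log m)$ steps.
\end{enumerate}
\end{thm}
For $\tau=C_\beta\log m$, the total number of iterations is $O_\beta(\log m)$.

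\paragraph{Sharpness.} The restriction $\beta<1$ is necessary.

\begin{thm}\label{thm:sharp}
Fix $\beta\in[1,2)$. Let $T\ge\tau\ge C_\beta\log m$, with $T$ an integer, and suppose that $\min(n,m/n)\ge T^K$. With probability at least $1-1/T$, every $k<T$ satisfies
\[
\cos\angle(P_Ay^k,Ax_0)\le n^{-1/3},\qquad \cos\angle(P_\B(y^k),Ax_0)\le m^{-1/3}.
\]
\end{thm}
For instance, take $m=n^2$ and let $\tau$ be a large multiple of $\log n$. Then RRR with $\beta=0.99$ finds the signal in $O(\log n)$ iterations, whereas Douglas-Rachford needs at least $\lfloor n^{1/K}\rfloor$.

\paragraph{Convergence without refinement.} For smaller steps, neither the stopping rule nor GS is needed, and the time scale is still logarithmic.

\begin{thm}\label{thm:conv}
There are absolute constants $C_0,C$ with the following property. Suppose that $C_0\log m\le\tau\le2C_0\log m$, that $\min(n,m/n)\ge\tau^K$, and that $0<\beta\le\tau^{-K}$. With probability at least $1-1/\tau$, there is $\sigma\in\{\pm1\}$ such that
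\[
\sum_{k=0}^\infty\frac{\|P_\B(y^k)-\sigma Ax_0\|^2}{\|b\|^2}\le C\log m .
\]
In particular, the relative error exceeds $t$ in at most $Ct^{-2}\log m$ iterations, and $P_\B(y^k)=\sigma Ax_0$ for all large $k$.
\end{thm}

\section{Discussion}

The three theorems describe the search phase of RRR in a model where it can be followed rigorously. They also identify a role for under-relaxation: it destabilizes the oscillation around zero, and the first unstable direction is the signal.

Several limitations remain. For a fixed $\beta<1$ we do not prove that RRR converges when it is continued past the stopping time. Theorem~\ref{thm:sharp} concerns the start \eqref{eq:start} and a finite horizon. The exponent $K$ is not optimized, and the argument does not reach constant oversampling. Complex and Fourier-type measurements are not covered, since the quantizer formula below uses real signs and the conditioning uses rotation invariance.

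\section{Proofs}\label{sec:proofs}

\subsection{Conventions}

On $\RR^m$ we use the normalized inner product $\langle y,y'\rangle=y^Ty'/m$ and its norm $\|\cdot\|$.\footnote{The theorems involve only ratios of norms, so they do not depend on this choice.} On $\RR^n$ we use the Euclidean norm $|\cdot|$. Let $\varphi$ be the standard normal density, and put $\delta=\sqrt{n/m}$. We fix an integer horizon $T\ge\tau\ge\log m$ and a threshold $\eps$ with
\begin{equation}\label{eq:par}
\sqrt\delta\le\eps\le T^{-K_1},\qquad n\ge T^{K_1}.
\end{equation}
Let $k_*$ be the first index with $\|u^k\|>\eps\|z\|$. We call $k$ \emph{early} if $k<\min(k_*,T)$.

The symbol $\Ot(X)$ denotes a quantity of size at most $T^CX$, where $C$ is absolute and does not depend on $K_1$ or $K$. Since $T\ge C_\beta$, it absorbs constants that depend on a fixed $\beta$. By \eqref{eq:uc}, $c^k=\Ot(\eps)$ for early $k$. The absolute constant $K_1$ is chosen so that $\eps^{1/4}$ is smaller than each of the finitely many powers $T^{-C}$ with which it is compared. The constant $K$ is chosen last. As $\tau\ge\log m\ge K$, the number $\tau$ may be assumed large.

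An event is \emph{likely} if it has probability $1-O(T^{-2})$. We use a bounded number of likely events and work on their intersection. By Markov's inequality, polynomially many (in $T$) nonnegative variables are likely all $\Ot$ of their means. Standard Gaussian estimates make the following likely:
\begin{gather*}
\|g\|\le2,\qquad \|z\|^2=1+\Ot(m^{-1/2}),\qquad m^{-2}\le b[i]\le T\ \text{ for all }i,\\
A^TA/m=I+\Ot(\delta),\qquad u^0=\Ot(\delta).
\end{gather*}

The vector $y^k/\beta$ equals $\tau(I-P_A+(1-\beta)^kP_A)g$ plus one of finitely many vectors determined by $A$. Thus, almost surely, no iterate has a zero entry, and we may set $\sign(0)=1$.

We need two textbook facts~\cite[Chapters 2 and 4]{Wain}. First, $m$ affine functions on $\RR^d$ produce at most $(m+1)^d$ sign patterns. Second, suppose that a class of functions $h$ takes at most $N$ different value vectors on any $m$ points. For i.i.d.\ points $X_i$, symmetrization gives
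\begin{equation}\label{eq:massart}
\EE\sup_h\Big|\frac1m\sum_ih(X_i)-\EE h\Big|\le2\sqrt{\frac{2\log 2N}{m}}\ \EE\sup_h\Big(\frac1m\sum_ih(X_i)^2\Big)^{1/2}.
\end{equation}

\subsection{A single entry}

Consider \eqref{eq:entry} as a scalar recursion with $b>0$, prescribed inputs $c^0,\dots,c^k$, $k<T$, and $g\sim N(0,1)$. Bars denote the solution with zero inputs, and primes denote a second input sequence and its solution. Set $\Delta=\max_j|c^j-c'^j|$, $S=\max_j(|c^j|+|c'^j|)$, and
\[
\vartheta_k(b)=\frac{2b}{\tau}\sum_{l=0}^k\varphi\Big(\frac{(2l-k)b}{\tau}\Big).
\]

\begin{lemma}\label{lem:entry}
\begin{enumerate}
\item If $|c^{j+1}-c^j|<b$ for all $j<k$, then
\[
D^{k+1}=b\sum_{l=0}^k\sign\big(\tau g+c^k-(2l-k)b\big).
\]
\item The set of $g$ for which $(s^j)_{j\le k}\ne(s'^j)_{j\le k}$ has Lebesgue measure $\Ot(\Delta)$.
\item $\EE_g(D^{k+1}-D'^{k+1})=\vartheta_k(b)(c^k-c'^k)+\Ot((1+b)S\Delta)$.
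\item $|\EE_g(D^{k+1}-D'^{k+1})|\le(1+2b)\Delta$.
\item If $b\in[1/T,2/T]$, then $\EE_g\big(\lambda_0g+\sum_{j=1}^T\lambda_j\bar D^j\big)^2\ge T^{-C}\sum_j\lambda_j^2$ for all real $\lambda_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The case $k=0$ is the definition. Write $D^k=(2l_0-k)b$. If $l_0>0$, the formula for $D^k$ gives $\tau g+c^{k-1}\ge D^k-b$, hence $\tau g+c^k>D^k-2b$. The terms with $l<l_0$ are therefore positive. Likewise, those with $l>l_0$ are negative. Together they contribute $D^k$, and the term $l=l_0$ contributes $s^k$.

(2) At the first disagreement $j$, the number $\tau g$ lies between $lb-c^j$ and $lb-c'^j$ for an integer $|l|\le T$.

(3) If $S<b/2$, part (1) applies to both sequences. It gives $\EE_gD^{k+1}=H(c^k)$ and $\EE_gD'^{k+1}=H(c'^k)$, where $H'(0)=\vartheta_k(b)$ and $H''=\Ot(b)$. If $S\ge b/2$, then both the expectation (by part (2)) and the linear term are $\Ot(b\Delta)=\Ot(S\Delta)$.

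(4) The value $D^{k+1}$ is nondecreasing in the sequence $(\tau g+c^j)_j$. Indeed, two solutions differ by a multiple of $2b$, this difference changes by at most $2b$ per step, and when it is zero the next signs are ordered. So, writing $D(t)$ for the value of $D^{k+1}$ when $\tau g=t$, we have
\[
D(\tau g-\Delta)\le D'^{k+1}\le D(\tau g+\Delta).
\]
Two solutions with values of $t$ that are $2b$ apart have different signs at most once, because their arguments coincide afterwards. Hence $|D(t)-D(t')|\le|t-t'|+2b$, and
\[
\frac{d}{dt}\EE D(\tau g+t)=\frac1\tau\EE\big[g\,(D(\tau g+t)-D(t))\big]\le1+2b .
\]

(5) By part (1), the combination is an affine function of $t=\tau g/b$ between consecutive integers, with slope $\lambda_0b/\tau$. At $t=j$, $0\le j<T$, it jumps by $2b(\lambda_{j+1}+\lambda_{j+3}+\cdots)$. The density of $t$ is at least $T^{-3}$ on $[-1,T]$. The $L^2$ norm of an affine function on a unit interval controls its endpoint values. It thus controls the slope and the jumps, and with them all $\lambda_j$.
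\end{proof}

For $b=|N(0,1)|$, direct integration gives $2\EE[b^3\varphi(tb)]=F'(t)$ and $2\EE[b\varphi(tb)]=F_\perp'(t)$. Define
\[
\theta_k=1-\frac2\tau\sum_{l\ge1}F'\Big(\frac{k+2l}\tau\Big),\qquad d_k=(2-\beta)\theta_k,\qquad\kappa_k=\beta(1-\theta_k),
\]
and define $\theta_k^\perp,d_k^\perp,\kappa_k^\perp$ in the same way from $F_\perp$. The Fourier transforms of $F'/2$ and $F'_\perp/2$ are $(1+|t|)e^{-|t|}$ and $e^{-|t|}$. Poisson summation and $\tau\ge\log m$ therefore give
\begin{equation}\label{eq:theta}
\EE[b^2\vartheta_k(b)]=\theta_k+O(m^{-2}),\qquad\EE\vartheta_k(b)=\theta_k^\perp+O(m^{-2}).
\end{equation}
The sequence $\theta_k$ is increasing, lies in $(0,1)$, and equals $F(k/\tau)+O(1/\tau)$. The same holds for $\theta_k^\perp$ and $F_\perp$.

\subsection{The directions orthogonal to the signal}

Write $w_k=A^\dagger c^k$. Let $w_k^\perp$ and $v_k$ be the components of $w_k$ and $A^\dagger u^k$ orthogonal to $x_0$. Inside an expectation, $a\sim N(0,I_n)$ denotes a generic row, $z=a^Tx_0$, $b=|z|$, and $D^{k+1}$ is the scalar solution with inputs $a^Tw_j$. The vectors $w_j$ are held fixed in this expectation.

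\begin{lemma}\label{lem:macro}
It is likely that, for all $k<T$, both $A^TD^{k+1}/m$ and $A^\dagger D^{k+1}$ equal $\EE[aD^{k+1}]+\Ot(\delta)$. Moreover, for early $k$,
\begin{equation}\label{eq:v}
v_{k+1}=d_k^\perp v_k-\kappa_k^\perp\sum_{j\le k}v_j+\Ot\Big(\delta+\eps\max_{j\le k}|v_j|\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let the $w_j$ range over $\RR^n$. Given the earlier sign patterns, there are at most $(m+1)^n$ possibilities for $s^j$. Apply \eqref{eq:massart} to the functions $(a^Te)D^{k+1}$, with $e$ in a $1/2$-net of the unit sphere. Then $\log N=\Ot(n)$, and the empirical norms are at most $T\max_ib[i]\,\|A\|_{\rm op}/\sqrt m$. This proves the first assertion uniformly in the $w_j$.

Write $a=zx_0+a_\perp$, and compare $a_\perp$ with $-a_\perp$ in Lemma~\ref{lem:entry}(3). Testing against unit vectors and using \eqref{eq:theta}, we obtain for early $k$
\[
\EE[a_\perp D^{k+1}]=\theta_k^\perp w_k^\perp+\Ot\Big(\eps\max_{j\le k}|w_j^\perp|\Big).
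\]
Now use \eqref{eq:uc}, and \eqref{eq:exact} with $\theta=\theta_k^\perp$.
\end{proof}

\subsection{The signal direction}

Put $\alpha_k=\langle z,u^k\rangle$ and $M_k=\max_{j\le k}|\alpha_j|$. Define
\[
\phi_{-1}=\alpha_0=\tau\langle z,g\rangle,\qquad\phi_k=\langle z,\bar D^{k+1}\rangle+(1-2\theta_k)\alpha_0 .
\]
Each $\phi_k$ is an average of i.i.d.\ centered variables, so all of them are likely $\Ot(m^{-1/2})$. The key estimate is the following.

\begin{prop}\label{prop:micro}
It is likely that, for all early $k$,
\begin{equation}\label{eq:alpha}
\alpha_{k+1}=d_k\alpha_k-\kappa_k\sum_{j\le k}\alpha_j+\phi_k+r_k,\qquad r_k=\Ot\big(\eps^{1/4}(M_k+m^{-1/2})\big).
\end{equation}
\end{prop}

The algorithm applies $P_A$ successively to $q^0=g$ and $q^l=s^{l-1}$, $l\ge1$. Let $V=\col(A)\cap z^\perp$.

\begin{lemma}\label{lem:reveal}
On an enlarged probability space there are orthonormal vectors $f^0,\dots,f^T\in V$, nested subspaces $\KK_l$ of dimension $2l+1$, and vectors $G^0,\dots,G^T$ such that:
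\begin{enumerate}
\item $z,g,G^0,\dots,G^T$ are independent standard Gaussian vectors;
\item $P_Aq^l\in\spn(z,f^0,\dots,f^l)$, $f^l\perp\KK_l$, and $z,q^l,f^l,G^l\in\KK_{l+1}$;
\item it is likely that $\|G^l-f^l\|=\Ot(\delta)$ and $|\langle f^l,q^l\rangle|\ge\frac\delta2\dist(q^l,\KK_l)$ for all $l$;
\item it is likely that, for all early $k$, the Gram matrix of $z,q^0,\dots,q^k,f^0,\dots,f^k$ is at least $T^{-C}I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $\KK_0=\spn(z)$ and $V_0=V$. We maintain that $V=\spn(f^j:j<l)\oplus V_l$ and that, given $z,g$ and $(f^j,G^j)_{j<l}$, the space $V_l$ is a uniformly random $(n-1-l)$-dimensional subspace of $\KK_l^\perp$. These data determine $q^l$.

Let $e$ be a unit vector along the component of $q^l$ in $\KK_l^\perp$. If that component vanishes, choose a unit vector $e\in\KK_l^\perp$ by a fixed rule. Let $f^l$ be the normalized projection of $e$ onto $V_l$. Then
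\[
f^l=\sqrt{\nu}\,e+\sqrt{1-\nu}\,\xi,
\]
where $\nu$ is the squared length of that projection. By rotation invariance, $\xi$ is uniform on the unit sphere of $(\KK_l+\RR e)^\perp$. Put $\KK_{l+1}=\KK_l+\spn(e,f^l)$ and $V_{l+1}=V_l\cap(f^l)^\perp$. The space $V_{l+1}$ is orthogonal to $\KK_{l+1}$, and its conditional law is invariant under the rotations that fix $\KK_{l+1}$ pointwise. So the induction continues.

Define $G^l$ by giving $\xi$ the length of an independent standard Gaussian vector in $(\KK_l+\RR e)^\perp$, and adding an independent standard Gaussian vector in $\KK_l+\RR e$. Then $G^l$ is standard Gaussian given the past, and (1) and (2) hold. The beta variable $\nu$ has mean in $[\delta^2/2,2\delta^2]$ and variance $O(\delta^4/n)$. Also, $\EE\|G^l-f^l\|^2=O((n+T)/m)$. This gives (3).

For (4), consider first the vectors $z,g,\bar s^j,G^l$, whose rows are i.i.d. Their expected Gram matrix is block diagonal, with blocks for $z$, for the $G^l$, and for $g$ together with the $\bar s^j$. It is at least $T^{-C}I$ by Lemma~\ref{lem:entry}(5). The actual Gram matrix is likely within $\Ot(m^{-1/2})$ of it.

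In view of (3), it remains to compare $s^j$ with $\bar s^j$ for $j\le k$. They can differ only at entries where
\begin{equation}\label{eq:near}
\dist\big(\tau g,\ b\cdot\{-T,\dots,T\}\big)\le\max_{j\le k}|c^j|.
\end{equation}
For early $k$, the right side exceeds $\sqrt\eps$ at a fraction $\Ot(\eps)$ of the entries. The left side is likely at most $\sqrt\eps$ at only a fraction $\Ot(\sqrt\eps)$ of them. Hence $\|s^j-\bar s^j\|=\Ot(\eps^{1/4})$, and (4) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:micro}]
\emph{Reduction to one row.} Let $k$ be early and $l\le k$. By Lemma~\ref{lem:reveal}(4), the vectors $z$ and $q^j,f^j$, $j\le l$, form a well-conditioned basis of $\KK_{l+1}$. Therefore
\begin{equation}\label{eq:row}
\begin{aligned}
c^l&=p_lz+\sum_{j\le l}L_{lj}f^j,\\
G^l&=f^l+o^l,\qquad o^l=\omega_lz+\sum_{j\le l}\big(\omega'_{lj}q^j+\omega''_{lj}f^j\big),
\end{aligned}
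\end{equation}
with all coefficients bounded by $T^C\eps$. Take inner products with $z$. We have $f^j\perp z$, $\langle z,q^j\rangle=O(M_k)$ by \eqref{eq:uc}, and likely $\langle z,G^l\rangle=\Ot(m^{-1/2})$. Thus
\begin{equation}\label{eq:odd}
p:=\max_l|p_l|=\Ot(M_k),\qquad\omega:=\max_l|\omega_l|=\Ot(M_k+m^{-1/2}).
\end{equation}

Now let $\Theta$ be any deterministic array of coefficients bounded by $T^C\eps$. Read \eqref{eq:entry} and \eqref{eq:row} as scalar equations. From a row $(z,g,G^0,\dots,G^k)$ they determine $f^0,s^0,f^1,s^1,\dots$ in turn, and hence the function
\[
h_\Theta=z\,(D^{k+1}-\bar D^{k+1}).
\]
For the realized coefficients, the average of $h_\Theta$ over the $m$ i.i.d.\ rows is $\langle z,D^{k+1}-\bar D^{k+1}\rangle$.

\emph{Fluctuations.} The argument of the sign in $s^j$ is a linear combination of $z,g,G^0,\dots,G^j,s^0,\dots,s^{j-1}$, with coefficients that depend only on $\Theta$. Counting patterns one step at a time gives $\log N=O(T^2\log m)$ in \eqref{eq:massart}.

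Let $R_0^2=1+z^2+g^2+\sum_l(G^l)^2$. By \eqref{eq:row}, $|f^l|\le2R_0$ and $c^l=\Ot(\eps R_0)$. By \eqref{eq:near}, every $h_\Theta$ therefore vanishes unless $R_0>\eps^{-1/2}$ or the left side of \eqref{eq:near} is $\Ot(\sqrt\eps)$. Since $|h_\Theta|\le2Tb^2$, the class has an envelope of $L^2$ norm $\Ot(\eps^{1/4})$. So it is likely that, for all $k$ and $\Theta$,
\begin{equation}\label{eq:fluct}
\frac1m\sum_ih_\Theta(\text{row }i)=\EE h_\Theta+\Ot(\eps^{1/4}m^{-1/2}).
\end{equation}

\emph{The mean.} For fixed $z$ and $g$, the variable $G^l$ equals $(1+\omega''_{ll})f^l$ plus a function of $f^0,\dots,f^{l-1}$. Hence the law of $(z,g,f^0,\dots,f^k)$ has density
\[
\Lambda=\prod_{l\le k}(1+\omega''_{ll})\exp\big(-f^lo^l-(o^l)^2/2\big)
\]
with respect to the standard Gaussian law, whose expectation we denote by $\EE_0$. Under $\EE_0$ the inputs $c^l$ are independent of $g$. Use subscripts $\pm$ for the values at $z=\pm b$, and drop the index $k+1$. Then
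\begin{equation}\label{eq:three}
\begin{split}
2\EE h_\Theta={}&\EE_0\big[b(D_+-D_-)\big]+\EE_0\big[b(D_+-D_-)(\Lambda_+-1)\big]\\
&+\EE_0\big[b(D_--\bar D)(\Lambda_+-\Lambda_-)\big].
\end{split}
\end{equation}
By Lemma~\ref{lem:entry}(3) and \eqref{eq:theta}, the first term is $2\theta_kp_k+\Ot(\eps p)$.

For the other two, put $R^2=1+z^2+g^2+\sum_l(f^l)^2$ and $U=R^2e^{R^2/(4T)}$. Since $\log\Lambda_\pm=\Ot(\eps R^2)$, we have $\Lambda_\pm-1=\Ot(\eps U)$. Let $\mathcal N$ be the event that the sequences $(s_+^j)_{j\le k}$ and $(s_-^j)_{j\le k}$ differ. Outside $\mathcal N$ we have $o_+^l-o_-^l=2\omega_lb$, so that $\Lambda_+-\Lambda_-=\Ot(\omega U)$. The last two terms of \eqref{eq:three} are therefore
\[
\Ot\Big(\eps\,\EE_0[b^2U\mathbf 1_{\mathcal N}]+\omega\,\EE_0[b^2U\mathbf 1_{D_-\ne\bar D}]\Big).
\]
Given $b$ and $f$, Lemma~\ref{lem:entry}(2) confines $g$ on these two events to sets of Lebesgue measure $\Ot(bp)$ and $\Ot(\eps(b+\sum_l|f^l|))$, respectively. The function $\sup_gR^3U\varphi(g)$ has mean $\Ot(1)$, because there are at most $T+1$ remaining Gaussian variables. It follows that
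\[
\EE h_\Theta=\theta_kp_k+\Ot\big(\eps(p+\omega)\big).
\]

Combine this with \eqref{eq:odd}, \eqref{eq:fluct} and $p_k=\langle z,c^k\rangle/\|z\|^2$. The result is
\[
\langle z,D^{k+1}-\theta_kc^k\rangle=\langle z,\bar D^{k+1}\rangle+\Ot\big(\eps^{1/4}(M_k+m^{-1/2})\big).
\]
Substitution in \eqref{eq:exact} finishes the proof.
\end{proof}

\subsection{The oscillator}

Write $W_k=\sum_{j<k}\alpha_j$ and $X_k=(\alpha_k,W_k)$. We use the standard discrete energy of a damped oscillator,
\[
|(\alpha,W)|_k^2=B_k\alpha^2+\kappa_k(W+\alpha/2)^2,\qquad B_k=\frac{1+d_k}2-\frac{\kappa_k}4=\frac{2-\beta+(4-\beta)\theta_k}4 .
\]
For the unforced recursion $\alpha_{k+1}=d_k\alpha_k-\kappa_kW_{k+1}$, expanding the squares gives
\begin{equation}\label{eq:energy}
|X_{k+1}|_k^2-|X_k|_k^2=\tfrac12(d_k-1)(\alpha_k+\alpha_{k+1})^2 .
\end{equation}
Since $\theta_k$ increases, we also have
\begin{equation}\label{eq:norms}
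\frac{1-\theta_{k+1}}{1-\theta_k}|X|_k^2\le|X|_{k+1}^2\le\frac{B_{k+1}}{B_k}|X|_k^2,
\end{equation}
and both ratios telescope. Let $\Gamma(k,j)$ be the unforced solution at time $k$ that vanishes before time $j$ and equals one at time $j$. By \eqref{eq:energy} and \eqref{eq:norms},
\begin{equation}\label{eq:green}
|\Gamma(k,j)|=O_\beta(1)\qquad\text{if }d_i\le1\text{ for all }i<k .
\end{equation}
The same holds for the coefficients $d^\perp,\kappa^\perp$. Apply it to \eqref{eq:v} and absorb the term with $\eps$. This gives
\begin{equation}\label{eq:vsmall}
\dist(u^k,\RR z)\le2|v_k|=\Ot(\delta)\qquad\text{if }k\le\min(k_*,T)\text{ and }d_k^\perp\le1 .
\end{equation}

The next lemma covers two cases: a fixed $\beta\in(0,1)$, and $\beta\le\eps$. In the second case we replace $\beta$ by $0$ in the coefficients of \eqref{eq:v} and \eqref{eq:alpha}, which the error terms permit. The energy is then a multiple of $\alpha^2$, and all constants are absolute. For $\beta\in[0,1)$, the inequality $F>F_\perp$ lets us fix $0<t_0<t_1$ with
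\begin{equation}\label{eq:window}
F_\perp(t_1)<\frac1{2-\beta}<F(t_0).
\end{equation}

\begin{lemma}\label{lem:escape}
In either case, let $\tau\ge C_\beta\log m$ and $T=\lceil\tau^2\rceil$. It is likely that $k_*\le t_1\tau$ and that $|v_k|=\Ot(\delta)$ for all $k\le k_*$.
\end{lemma}

\begin{proof}
The second claim follows from the first, \eqref{eq:vsmall} and \eqref{eq:window}. Suppose that $k_*>t_1\tau$. Put $N_k=|X_k|_k$, $k_0=\lceil t_0\tau\rceil$ and $k_1=\lfloor(t_0+t_1)\tau/2\rfloor$.

We first bound $M_{k_0}$. Before time $k_0$, the forcing in \eqref{eq:alpha} is $\Ot(m^{-1/2}+\eps^{1/4}M_{k_0})$. Use \eqref{eq:energy} and \eqref{eq:norms} forwards from time $0$ while $d_k\le1$, and backwards from time $k_0$ while $d_k>1$. After absorbing the term with $\eps$, we obtain
\begin{equation}\label{eq:past}
M_{k_0}=\Ot(N_{k_0}+m^{-1/2}).
\end{equation}

Next we claim that, on $[k_0,t_1\tau]$, two unforced steps multiply $N_k$ by at least $1+\gamma$, where $\gamma>0$ depends only on $\beta$. Here $d_k-1$ is bounded away from zero, so the claim is clear for $\beta=0$. For $\beta>0$, freeze the coefficients. If the right side of \eqref{eq:energy} vanishes twice in a row, then $\alpha_k=-\alpha_{k+1}=\alpha_{k+2}$. The recursion then gives $\kappa\alpha_k=2(1+d)\alpha_k$ and $\kappa W_{k+1}=(1+d)\alpha_k$, so $X_k=0$. The claim follows by compactness, since the coefficients change by $O(1/\tau)$ per step.

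Let $E_i=N_{k_0+2i}$ and $E_i^*=\max_{j\le i}E_j$. By \eqref{eq:alpha} and \eqref{eq:past}, $M_{k_0+2i+1}=\Ot(E_i^*+m^{-1/2})$. Hence, within this interval,
\[
E_{i+1}\ge(1+\gamma)E_i-T^{-1}E_i^*-T^Cm^{-1/2}.
\]
From the first time that $E_i\ge T^{C+1}m^{-1/2}$, the sequence $E_i$ equals its running maximum and grows by a factor $1+\gamma/2$ per step. If this happened by time $k_1$, then $N_k$ would exceed $1$ before time $t_1\tau$, because $\tau\ge C_\beta\log m$. But $N_k=\Ot(\eps)$ for early $k$. We conclude that $M_{k_1}=\Ot(m^{-1/2})$, and so
\[
r_j=\Ot(\eps^{1/4}m^{-1/2})\qquad(j\le k_1).
\]

The two-step expansion also yields a deterministic $k\le k_1$ with $|\Gamma(k,k_0)|\ge m$. Let $\lambda$ be the unit vector proportional to $(\Gamma(k,j))_{j\le k}$. With $r_{-1}=0$, we have $\alpha_k=\sum_{j\le k}\Gamma(k,j)(\phi_{j-1}+r_{j-1})$. Therefore
\begin{equation}\label{eq:cancel}
\sum_{j\le k}\lambda_j\phi_{j-1}=\Ot(\eps^{1/4}m^{-1/2}).
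\end{equation}

The left side equals $\langle z,\lambda_0'g+\sum_{j\ge1}\lambda_j\bar D^j\rangle$, with $\lambda_0'=\tau\big(\lambda_0+\sum_{j\ge1}(1-2\theta_{j-1})\lambda_j\big)$. It is an average of $m$ i.i.d.\ centered variables. Their third absolute moment is $\Ot(1)$, and their variance is at least $T^{-C}$ by Lemma~\ref{lem:entry}(5). By the Berry-Esseen theorem, \eqref{eq:cancel} has probability $\Ot(\eps^{1/4}+m^{-1/2})\le T^{-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $T=\lceil\tau^2\rceil$ and $\eps=\sqrt\delta=(n/m)^{1/4}$. Then \eqref{eq:par} holds, and the index in the theorem is $k_*$. Lemma~\ref{lem:escape} gives the first assertion. It also gives
\[
\sin\angle(u^{k_*},z)=\Ot(\delta/\eps)\le(n/m)^{1/5}.
\]

The refinement step is standard. There is an absolute $\eta\in(0,1/16]$ such that, with probability $1-e^{-m/C}$, every index set $E$ satisfies
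\begin{equation}\label{eq:small}
\|\mathbf 1_Ez\|\le\eta\|z\|\quad\Longrightarrow\quad\|P_A\mathbf 1_E\|_{\rm op}\le1/4 .
\end{equation}
Here $\mathbf 1_E$ is the coordinate projection. Indeed, the rows of $A$ indexed by a fixed $E$ have operator norm at most $\sqrt{|E|}+\sqrt n+\sqrt m/20$, except with probability $e^{-m/800}$. For a small absolute $\gamma$, a union bound covers all $|E|\le\gamma m$. With exponentially high probability, the least singular value of $A$ is at least $\sqrt m/2$, which gives the conclusion for those sets. Likewise, at most $\gamma m/2$ entries of $b$ are below $\gamma/4$, so larger sets have $\|\mathbf 1_Ez\|^2\ge\gamma^3/32$.

Suppose that $\|y-z\|\le\eta\|z\|$, and let $E$ be the set where the signs of $y$ and $z$ differ. Then $\|\mathbf 1_Ez\|\le\|y-z\|$, so
\[
\|P_AP_\B(y)-z\|=2\|P_A\mathbf 1_Ez\|\le\tfrac12\|y-z\| .
\]
GS ignores positive rescaling, and a positive multiple of $u^{k_*}$ lies within $\eta\|z\|$ of $z$ or $-z$. Since $\min_ib[i]\ge m^{-2}$, all signs are correct after $O(\log m)$ steps. The next step is exact.\qed

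\subsection{Proof of Theorem~\ref{thm:sharp}}

Take $\eps=\sqrt\delta$. Since $\beta\ge1$, all $d_k$ and $d_k^\perp$ are less than one. For $k\le\min(k_*,T)$, equations \eqref{eq:alpha} and \eqref{eq:green} give $M_k=\Ot(m^{-1/2})$. Together with \eqref{eq:vsmall}, this shows that $\|u^k\|=\Ot(\delta)<\eps\|z\|$. Hence $k_*>T$, and for $k<T$,
\[
\langle z,s^k\rangle=\alpha_{k+1}-(1-\beta)\alpha_k=\Ot(m^{-1/2}).
\]
This is the second bound.

For the first, note that $u^0=\tau P_Aq^0$ and that, for $k\ge1$, $u^k-P_Aq^k\in\KK_k$. Lemma~\ref{lem:reveal} then gives
\[
\|u^k\|\ge|\langle f^k,q^k\rangle|\ge\tfrac\delta2\dist(q^k,\KK_k)\ge T^{-C}\delta .
\]
Thus $\cos\angle(u^k,z)=\Ot(m^{-1/2}/\delta)=\Ot(n^{-1/2})\le n^{-1/3}$.\qed

\subsection{Proof of Theorem~\ref{thm:conv}}

Take $T=\lceil\tau^2\rceil$ and $\eps=T^{-K_1}$. Let $C_0\ge1$ be the constant of Lemma~\ref{lem:escape} in the case $\beta\le\eps$. Here $t_1<1$, so $k_*\le\tau$. From now on write $w_k=p_kx_0+w_k^\perp$ and $h_k=p_{k+1}-p_k$.

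By \eqref{eq:uc}, \eqref{eq:alpha} and Lemma~\ref{lem:escape}, we have $p_j=\Ot(\eps)$ and $w_j^\perp=\Ot(\delta)$ for $j\le k_*$, and $|p_{k_*}|\ge\eps$. Replacing $x_0$ by $-x_0$ if necessary, we assume $p_{k_*}\ge\eps$. Put $\gamma=1/(16C_0)$. Then
\begin{equation}\label{eq:super}
2\theta_{k_*}\ge1+\gamma .
\end{equation}
Otherwise \eqref{eq:alpha} would give $M_{k+1}\le(1+2\gamma)M_k+\Ot(m^{-1/2})$ for $k<k_*$. That would imply $M_{k_*}=\Ot(m^{-1/4})$, whereas $M_{k_*}\ge\eps/2$.

\paragraph{Growth to unit size.}
Let $\hat D^k$ be the scalar solution with inputs $p_jz$, and put $\Sigma_k=\sum_{j\le k}|w_j^\perp|$. Since $u^j=\Ot(1)$, Lemma~\ref{lem:macro} and Lemma~\ref{lem:entry}(4) give
\begin{equation}\label{eq:w}
w_{k+1}=2\EE[aD^{k+1}]+\Ot(\delta+\beta)=2\EE[z\hat D^{k+1}]\,x_0+O(\Sigma_k)+\Ot(\delta+\beta).
\end{equation}
In particular, $\Sigma_{k+1}\le C\Sigma_k+\Ot(\delta+\beta)$. Let $L=\lceil4\gamma^{-1}\log(2/(\gamma\eps))\rceil+2=O(\log\tau)$. If $K$ is large enough, then for $k\le k_*+L$ both $\Sigma_k$ and the errors in \eqref{eq:w} are at most $C^L\Ot(\delta+\beta)\le\eps^2$.

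We have $\EE[zb\sign(\tau g+tz)]=F(t/\tau)$. So, as long as $|h_j|<1$ for all $j<k$, Lemma~\ref{lem:entry}(1) gives
\[
\EE[z\hat D^{k+1}]=\sum_{l=0}^kF\Big(\frac{p_k-2l+k}{\tau}\Big)=\big(\theta_k+O(L/\tau)\big)p_k\qquad(k_*\le k\le k_*+L).
\]
By \eqref{eq:super} and induction, $h_k\ge\gamma p_k/2$ for these $k$. Hence there is a first index $k_2\le k_*+L-2$ with $h_{k_2}\ge1$. All earlier $h_j$ are at least $-1/4$.

\paragraph{Correction of the remaining signs.}
Consider a scalar entry whose ratios $\tilde h_j=(c^{j+1}-c^j)/z$ satisfy $\tilde h_j\ge-1/2$ for $j<k$, and $\tilde h_{k-1}\ge1$. We claim that, for almost every $g$,
\begin{equation}\label{eq:sweep}
s^k=b\,\sign(\tau g+c^k+kz).
\end{equation}
Indeed, $\zeta_j=(\tau g+c^j-D^j)/z$ obeys $\zeta_{j+1}=\zeta_j-\sign(\zeta_j)+\tilde h_j$. Once it has been positive, it stays at least $-3/2$, and it is positive at time $k$. Up to its first positive value, it equals the increasing sequence $(\tau g+c^j)/z+j$. This proves the claim.

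Apply \eqref{eq:sweep} to $\hat D$ at time $k=k_2+1$. By \eqref{eq:w} and \eqref{eq:super},
\[
h_k=2F\big((p_k+k)/\tau\big)+O(\eps^2)\ge1+\gamma/2.
\]

Now let $k\ge k_2+2$ and $e_k=\max_{j\le k}|w_j^\perp|$. Assume inductively that $e_k\le\eps$ and that $h_j\ge1+\gamma/2$ for $k_2<j<k$. Then \eqref{eq:sweep} holds for the inputs $a^Tw_j$ unless $b\le(4/\gamma)\max_{j\le k}|a^Tw_j^\perp|$. This maximum is independent of $b$, and $|s^k|=b$. The exceptional rows therefore contribute $\Ot(e_k^2)=O(e_k/\tau)$ to $\EE[as^k]$. Deleting $a^Tw_k^\perp$ from the right side of \eqref{eq:sweep} changes the expectation by another $O(e_k/\tau)$. Thus
\[
w_{k+1}-w_k=2F\big((p_k+k)/\tau\big)x_0+O(e_k/\tau)+\Ot(\delta+\beta).
\]
Fix an absolute constant $C_1$. Gr\"onwall's inequality gives $e_k=O(\eps^2)$ up to time $k_3=\lceil C_1\tau\rceil$, and the induction continues that far.

By Lemma~\ref{lem:macro}, for $2\tau\le k<k_3$,
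\[
\|s^k-z\|^2=2\|z\|^2-2\langle z,s^k\rangle\le2-2F(k/\tau)+O(\eps).
\]
The isometry $2P_A-I$ fixes $z$, and $y^k/\beta=\tau g+(2P_A-I)D^k+\Ot(\beta)$. Since $F(t)\to1$, a large enough $C_1$ yields
\begin{equation}\label{eq:entrycone}
\|y^{k_3}/\beta-k_3z\|\le3\tau+\sum_{k<k_3}\|s^k-z\|\le\tfrac\eta4k_3\|z\| .
\end{equation}

\paragraph{An invariant cone.}
Rescale the problem so that $\|z\|=1$, and write an iterate as $y=\alpha z+e$ with $e\perp z$. Let $\alpha_*$ be the value of $\alpha$ at time $k_3$. By \eqref{eq:entrycone}, $16\beta\le\alpha_*\le2\beta k_3\le1/2$, and at that time
\begin{equation}\label{eq:cone}
\alpha_*\le\alpha\le1,\qquad\|e\|^2/\alpha\le\eta^2\alpha_* .
\end{equation}

Suppose that \eqref{eq:cone} holds at some step, so that $\|e\|\le\eta\alpha$. Put $r=P_\B(y)-z$, $v=P_Ae$ and $h=\beta/\alpha\le1/16$. If $E$ is the set of wrong signs, then $r=-2\mathbf 1_Ez$ and $\|\mathbf 1_Ez\|\le\|e\|/\alpha\le\eta$. Using \eqref{eq:small} and $\langle y,r\rangle\ge0$, we get
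\[
\langle z,r\rangle=-\tfrac12\|r\|^2,\qquad2\langle e,r\rangle\ge\alpha\|r\|^2,\qquad4\langle v,r\rangle\le\|v\|\|r\|\le\frac\alpha2\|r\|^2+\frac{\|v\|^2}{2\alpha}.
\]
By \eqref{eq:RRR}, the next iterate has $\alpha^+=H\alpha$, where $H=1+h(1-\alpha)-h\|r\|^2/2$, and
\begin{align*}
\|e^+\|^2&\le\|e\|^2+\beta\big(4\langle v,r\rangle-2\langle e,r\rangle-2\|v\|^2\big)+2\beta^2\big(\|r\|^2+\|v\|^2\big)\\
&\le\|e\|^2+h\big(\tfrac58-2\alpha\big)\|v\|^2-\tfrac38\beta\alpha\|r\|^2\\
&\le H\|e\|^2-\tfrac13\beta\alpha\|r\|^2 .
\end{align*}
Dividing by $\alpha^+$ gives
\[
\frac{\|e^+\|^2}{\alpha^+}\le\frac{\|e\|^2}{\alpha}-\frac\beta4\|r\|^2 .
\]
Also, $\alpha^+$ is a convex combination of $\alpha$ and $1-\|r\|^2/2\in[1/2,1]$. Hence \eqref{eq:cone} persists. Summing the last inequality, we obtain
\[
\sum_{k\ge k_3}\|s^k-z\|^2\le4\eta^2\alpha_*/\beta\le k_3 .
\]
The earlier iterations contribute at most $4k_3$, and $k_3=O(\log m)$. Finally, $\B$ is finite, so only finitely many terms of the sum are nonzero.\qed

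\begin{thebibliography}{99}

\bibitem{BM} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Transactions on Information Theory}, 57(2):764--785, 2011.

\bibitem{Bol} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model. \emph{Communications in Mathematical Physics}, 325:333--366, 2014.

\bibitem{CF} P. Chen and A. Fannjiang. Fourier phase retrieval with a single mask by Douglas-Rachford algorithms. \emph{Applied and Computational Harmonic Analysis}, 44(3):665--699, 2018.

\bibitem{CCFM} Y. Chen, Y. Chi, J. Fan, and C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. \emph{Mathematical Programming}, 176:5--37, 2019.

\bibitem{CSX} Y. Chen, Y. Shen, and X. Xu. Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654, 2026.

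\bibitem{Elser} V. Elser. Matrix product constraints by projection methods. \emph{Journal of Global Optimization}, 68(2):329--355, 2017.

\bibitem{ELB} V. Elser, T.-Y. Lan, and T. Bendory. Benchmark problems for phase retrieval. \emph{SIAM Journal on Imaging Sciences}, 11(4):2429--2455, 2018.

\bibitem{FZ} A. Fannjiang and Z. Zhang. Fixed point analysis of Douglas-Rachford splitting for ptychography and phase retrieval. \emph{SIAM Journal on Imaging Sciences}, 13(2):609--650, 2020.

\bibitem{Gray} R. M. Gray. Oversampled sigma-delta modulation. \emph{IEEE Transactions on Communications}, 35(5):481--489, 1987.

\bibitem{GS} R. M. Gray and T. G. Stockham. Dithered quantizers. \emph{IEEE Transactions on Information Theory}, 39(3):805--812, 1993.

\bibitem{Lal} M. Krishan Lal. The flow-limit of reflect-reflect-relax: existence, stability, and discrete-time behavior. arXiv:2512.23843.

\bibitem{LB} E. Levin and T. Bendory. A note on Douglas-Rachford, gradients, and phase retrieval. arXiv:1911.13179, 2019.

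\bibitem{LZ} J. Li and T. Zhou. On relaxed averaged alternating reflections (RAAR) algorithm for phase retrieval with structured illumination. \emph{Inverse Problems}, 33(2):025012, 2017.

\bibitem{Lu} Y. M. Lu. Householder dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. \emph{IEEE Transactions on Information Theory}, 67(12):8264--8272, 2021.

\bibitem{NJS} P. Netrapalli, P. Jain, and S. Sanghavi. Phase retrieval using alternating minimization. In \emph{Advances in Neural Information Processing Systems}, pages 2796--2804, 2013.

\bibitem{Wain} M. J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\bibitem{Wald} I. Waldspurger. Phase retrieval with random Gaussian sensing vectors by alternating projections. \emph{IEEE Transactions on Information Theory}, 64(5):3301--3312, 2018.

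\end{thebibliography}
\end{document}
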